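# Learning Envy-Free Allocations in Exchange Economies with Bandit Feedback: The Exact Reach of the $\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

Competitive equilibria are used to divide resources because they are fair in many senses at once. Guo, Kandasamy, Gonzalez, Jordan and Stoica studied how to learn them when agents report only noisy values of the bundles they receive. They stated $\widetilde O(nm\sqrt T)$ loss bounds for $n$ agents, $m$ resources and $T$ rounds. We determine which no-envy guarantees of an equilibrium can be learned at this rate. At an equilibrium, no agent prefers any affine combination of the agents' trades to her own. We show that such a guarantee can be added to efficiency, sharing incentives and envy-freeness at $\sqrt T$ loss if and only if the combination puts nonnegative weight on every other agent. For concave utilities with comparable marginal values, one algorithm obtains all these guarantees with $\widetilde O(nm\sqrt T)$ loss, which we prove optimal. Every other combination forces loss $\Omega(T^{2/3})$. So does protecting pairs of agents, and so does seeking envy-freeness with allocations that respect budgets.

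## 1 Introduction

In an exchange economy, agents pool their endowments of several resources and a mechanism redistributes them. A standard choice is the allocation of a competitive equilibrium (CE). It is Pareto-efficient (PE) and provides sharing incentives (SI): no agent would rather keep her endowment. Moreover, no agent envies another's trade or any combination of trades, and no group gains by leaving.

Guo et al. [6] introduced a version of this problem in which the utilities are unknown and each agent reports one noisy number per round. They proposed two losses. The *fair-division loss* measures violations of PE and SI. The *CE loss* measures how far the agents are from their optimal purchases at posted prices. They stated an $\widetilde O(nm\sqrt T)$ bound for each. They also observed that the first loss accepts allocations about which an agent could reasonably complain, while the second depends on prices, which have no intrinsic role in fair division.

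Between these losses lie the price-free guarantees for which equilibria are chosen in the first place. These are hard to learn because they concern bundles that the agents do not receive. To find out whether one agent envies another, the mechanism may have to hand her the other's bundle, which can be both inefficient and unfair. We ask how many of these guarantees can be obtained at the $\sqrt T$ rate.

### 1.1 Contributions & summary of results

We describe a no-envy guarantee by a *rule*: a list of weights, summing to one, that an agent applies to the agents' trades to form an alternative to her own. A rule is *long* if its weights on the other agents are nonnegative, and *short* otherwise. A CE satisfies every rule. Our results are as follows.

| Requirement, in addition to PE and SI | Optimal worst-case loss |
|---|---|
| None | $\widetilde\Theta(nm\sqrt T)$ |
| No envy of any convex combination of trades, which implies every long rule | $\widetilde\Theta(nm\sqrt T)$ |
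| No envy, and any one short rule | $\widetilde\Theta(T^{2/3})$ |
| No envy, using only allocations that respect budgets at some prices | $\Omega(T^{2/3})$ |
| Sharing incentives for pairs of agents | $\widetilde\Theta(T^{2/3})$ |

The last three rows concern equal endowments and show only the dependence on $T$.

The second and third rows are our main result. They classify all rules, for every $n\ge2$. For example, when $n\ge 3$ one can ensure at $\sqrt T$ loss that nobody prefers 100% of another agent's trade. Extending this to 101% costs $T^{2/3}$.

The fourth row shows that envy-freeness cannot be learned optimally by playing equilibria of estimated or sampled economies. The fifth row holds even for linear utilities. It shows that the CE bound stated in [6], which would have implied all these guarantees at once, cannot hold (Remark 4.5).

### 1.2 Related work

The model is due to Guo et al. [6]; none of our proofs uses their theorems. Liu et al. [11] extend it to Markov dynamics, with a method that again seeks equilibria. Jagadeesan et al. [7] use optimism to learn equilibria in matching markets with monetary transfers.

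The closest work on learning fair allocations assumes additive values and a separate observation for each allocated item. Yamada et al. [18] obtain $\sqrt T$ regret for Nash welfare. Procaccia, Schiffer and Zhang [13] maximize total welfare subject to exact envy-freeness in expectation, and prove a tight $T^{2/3}$ rate. Schiffer and Zhang [15] show that, for normalized values, this improves to $\sqrt T$ under proportionality but not under envy-freeness. Following [6], we observe only whole bundles, require Pareto-efficiency, and charge for violations. The boundary between $\sqrt T$ and $T^{2/3}$ then lies strictly beyond envy-freeness.

Our fairness criteria are classical. Envy-freeness is due to Foley [5], and its version for trades to Schmeidler and Vind [16]. Kolm [9] proposed comparisons with the convex hull of the bundles, and Zhou [19] with group averages.

We also borrow several techniques. Varian [17] combines the absence of envy cycles at an efficient allocation with a fixed-point argument, and Cole and Tao [4] extend this approach to lotteries. Our main lemma follows the same plan, but its envy relations hold only under plausible utilities and occur in different allocations. We combine them through a stationary distribution, a device familiar from correlated equilibria [12]. The confidence sets follow [1, 14]. The testing arguments are standard in bandits and partial monitoring [3, 10]; our contribution there is the economies to which they apply.

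## 2 Background

### 2.1 Exchange economies

There are $n\ge 2$ agents and one unit of each of $m$ divisible resources. Agent $i$ has an endowment $e_i\in[0,1]^m$, where $\sum_i e_i=\mathbf 1$, and a utility $u_i:[0,1]^m\to[0,1]$. The feasible allocations and the *complete* allocations are
$$\mathcal X=\Big\{x\ge0:\sum_i x_i\le\mathbf 1\Big\},\qquad \mathcal X_1=\Big\{x\ge0:\sum_i x_i=\mathbf 1\Big\}.$$
The *trade* of agent $i$ is $x_i-e_i$. We write $\Sigma_k$ for the probability simplex in $\mathbb R^k$.

An allocation is *affordable* if some price vector $p\in\Sigma_m$ satisfies $p^\top x_i\le p^\top e_i$ for all $i$. A CE is a feasible allocation together with prices at which each $x_i$ maximizes $u_i$ under this constraint. With strictly increasing utilities, every trade at a CE has value zero.

### 2.2 Fair division

An allocation satisfies SI if $u_i(x_i)\ge u_i(e_i)$ for all $i$. It is PE if no feasible allocation helps some agent and hurts none. We denote the set of PE allocations by $\mathcal{PE}$.

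For $c\in\mathbb R^n$ with $\sum_k c_k=1$, define the comparison bundle
$$z_i(x,c)=e_i+\sum_k c_k(x_k-e_k).$$
It is *admissible* if it lies in $[0,1]^m$. With equal endowments it equals $\sum_k c_kx_k$. The trades of a complete allocation sum to zero, so every linear combination of them can be written in this form.

**Definition 2.1 (Rules).** A *rule* is a vector $c\in\mathbb R^n$ with $\sum_k c_k=1$. An *instance* of $c$ for agent $i$ is any rearrangement $c'$ of $c$ that moves the first entry to position $i$. An allocation satisfies the rule if no agent $i$ prefers an admissible $z_i(x,c')$ to $x_i$. The rule is *long* if $c_2,\dots,c_n\ge0$, and *short* otherwise.

At a CE, each comparison bundle costs exactly the agent's budget, so every rule is satisfied.

**Example 2.2.** Envy-freeness is the long rule $(0,1,0,\dots,0)$. On complete allocations, SI is the long rule $(1/n,\dots,1/n)$. Copying a multiple $\lambda\ge0$ of another agent's trade is the rule $\lambda(0,1,0,\dots,0)+\frac{1-\lambda}{n}\mathbf 1$. For $n\ge3$, it is long exactly when $\lambda\le1$.

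## 3 Online Learning Formulation

In round $t=1,\dots,T$, the mechanism chooses $x_t\in\mathcal X$ and observes $y_{t,i}=u_i(x_{t,i})+\eta_{t,i}$ for each $i$. Given the past and $x_t$, the noise $\eta_{t,i}$ is centered and $\sigma$-sub-Gaussian. We may assume $\sigma\ge1$. The endowments and the horizon are known.

### 3.1 Losses

The fair-division loss of [6] is $\ell^{\rm FD}=\max(\ell^{\rm SI},\ell^{\rm PE})$, where
$$\ell^{\rm SI}(x)=\sum_i\big(u_i(e_i)-u_i(x_i)\big)^+,\qquad \ell^{\rm PE}(x)=\inf_{x'\in\mathcal{PE}}\sum_i\big(u_i(x'_i)-u_i(x_i)\big)^+.$$
Their CE loss is $\ell^{\rm CE}(x,p)=\sum_i\big(\max_{p^\top z\le p^\top e_i}u_i(z)-u_i(x_i)\big)^+$.

We define the loss of a rule $c$ by
$$\ell^{c}(x)=\max_{i,c'}\big(u_i(z_i(x,c'))-u_i(x_i)\big)^+.$$
The maximum runs over agents and instances with admissible bundles, and is zero if there are none. The *envy loss* $\ell^{\rm EF}$ is the loss of $(0,1,0,\dots,0)$. The *hull-envy loss* is $\ell^{\rm HE}=\max_{c\in\Sigma_n}\ell^c$, so $\ell^{\rm EF}\le\ell^{\rm HE}$.

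The *pair loss* is the largest gain that two agents can both secure by leaving together:
$$\ell^{\rm pair}(x)=\max_{i\ne k}\ \max_{\substack{z,z'\ge0\\ z+z'\le e_i+e_k}}\Big(\min\big\{u_i(z)-u_i(x_i),\ u_k(z')-u_k(x_k)\big\}\Big)^+.$$
For each loss, $L_T$ with the same superscript denotes its sum over the $T$ rounds.

### 3.2 Model and assumptions

As in [6], $u_i$ belongs to a known class
$$\mathcal U_i=\{z\mapsto\mu(\theta^\top\phi_i(z)):\theta\in\Theta_i\},\qquad \phi_i(z)=(\phi_{i1}(z_1),\dots,\phi_{im}(z_m))\in[0,1]^m.$$
Here $\mu$ and the $\phi_{ij}$ are continuous and strictly increasing, and $\Theta_i\subset[\theta_{\min},\theta_{\max}]^m$ is compact and convex, with $\theta_{\min}>0$. Agent-specific features are allowed, as they are in [6].

**Assumption 1 (Concave, comparable utilities).** Every $f\in\bigcup_i\mathcal U_i$ is concave, with $0=f(0)<f(\mathbf 1)\le1$. There is $\kappa\ge1$ such that any two of these functions satisfy
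$$f(z+z')-f(z)\ge f'(z')/\kappa\qquad\text{whenever }z,z'\ge0,\ z+z'\le\mathbf 1.\tag{1}$$

**Assumption 2 (Link).** The function $\mu$ is continuously differentiable. There are $L_\mu>0$ and $\Lambda\ge1$ such that, for all $i$, $z$ and $\theta,\theta'\in\Theta_i$,
$$\dot\mu(\theta^\top\phi_i(z))\le\min\{L_\mu,\ \Lambda\,\dot\mu(\theta'^\top\phi_i(z))\}.$$

Assumption 2 follows from the condition $0<C_\mu\le\dot\mu\le L_\mu$ of [6]. Assumption 1 is additional, but it covers all the utilities in their experiments after scaling into $[0,1]$. With $R=\theta_{\max}/\theta_{\min}$:

- CES utilities $(\sum_j\theta_jz_j^\rho)^{1/\rho}$ with $0<\rho\le1$ are concave and homogeneous, hence superadditive. One can take $\kappa=R^{1/\rho}$ and $\Lambda=R^{1/\rho-1}$.
- If $\mu$ is the identity and the features are concave, one can take $\kappa$ to be the largest ratio between two marginal utilities of the same resource. For Amdahl utilities with parallel fractions at least $f_0$, this is at most $R/f_0^2$.

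## 4 Algorithm and Theoretical Results

The algorithm sets a utility target for each agent and then explores among allocations that nearly meet the targets. The main difficulty is choosing targets for which this exploration creates little envy.

Given compact confidence sets $\mathcal C_i\subset\mathcal U_i$, define the pointwise envelopes and the *width* of an allocation:
$$g_i=\min_{f\in\mathcal C_i}f,\qquad h_i=\max_{f\in\mathcal C_i}f,\qquad W(x)=\sum_i\big(h_i(x_i)-g_i(x_i)\big).$$
For $q\in\Sigma_n$, let the *target* $a(q)$ be the largest multiple of $q$ such that some feasible $x$ has $g_i(x_i)\ge a_i(q)$ for all $i$. Put
$$\Delta_q(x)=\sum_i\big(a_i(q)-g_i(x_i)\big)^+,\qquad s(q)=\max_{x\in\mathcal X_1}\big[2W(x)-\Delta_q(x)\big].$$
Thus $\Delta_q$ is the shortfall from the targets, and $s(q)$ measures how much can be learned at a small shortfall. Finally, define the *excess envy* of agent $i$ by
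$$E_i(q)=\max_{x,c}\Big[h_i(z_i(x,c))-a_i(q)-2\kappa\big(\|c\|_\infty+q_i\big)\big(s(q)+\Delta_q(x)\big)\Big].\tag{2}$$
The maximum is over $x\in\mathcal X_1$ and $c\in\Sigma_n$ with $z_i(x,c)$ admissible.

> **Algorithm 1.** Given $T$ and $\delta\in(0,1)$, set $\iota=m\log(1+mL_\mu\theta_{\max}T)+\log(3nT/\delta)$. In each round $t$:
>
> 1. Let $\hat u_i\in\mathcal U_i$ be a least-squares fit to agent $i$'s reports, and set
> $$\mathcal C_i=\Big\{f\in\mathcal U_i:\sum_{t'<t}\big(f(x_{t',i})-\hat u_i(x_{t',i})\big)^2\le23\sigma^2\iota\Big\}.$$
> 2. Find $q\in\Sigma_n$ with $E_i(q)\le0$ for all $i$. Lemma B.3 shows that one exists.
> 3. Allocate a maximizer $x_t$ of $2W(x)-\Delta_q(x)$ over $\mathcal X_1$.

**On the algorithm design.** Guo et al. point out that optimistic utilities need not admit a CE. Algorithm 1 never asks for one, and its allocations need not be affordable. If an agent's envy is expensive to measure, Step 2 can raise her target until the measurement is unnecessary. The analysis shows that the agents cannot all need such a subsidy at once.

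### 4.1 Upper bounds on the loss

**Theorem 4.1.** Under Assumptions 1 and 2, and for any endowments, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$L^{\rm FD}_T,\ L^{\rm HE}_T\ \le\ 200\,\kappa\Lambda\sigma\,n\,\iota\sqrt T\ =\ \widetilde O(\kappa\Lambda\sigma\, nm\sqrt T).$$
Moreover, $L^c_T\le\max(1,1-c_1)\,L^{\rm HE}_T$ for every long rule $c$.

Taking $\delta=1/T$ gives the same rates in expectation.

### 4.2 Lower bounds on the loss

All our lower bounds use equal endowments, independent $\mathcal N(0,1)$ noise, and models with $\mu$ the identity, $\kappa=3$ and $\Lambda=1$. They apply to every randomized algorithm. The first shows that Theorem 4.1 is optimal in $n$, $m$ and $T$ up to one logarithm, even if envy is ignored.

**Theorem 4.2.** Let $n$ be even and $m\ge2$. There is a model such that, for every $T\ge n^4m^2$, every algorithm has $\mathbb E[L^{\rm FD}_T]\ge n(m-1)\sqrt T/64$ on some utility profile.

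The second shows that the guarantees of Theorem 4.1 cannot be extended at this rate.

**Theorem 4.3.** For each quantity below, there is a model with two resources on which every algorithm has worst-case expected value $\Omega(T^{2/3})$.

- **(a)** $L^{\rm FD}_T+L^{\rm EF}_T+L^c_T$, for any $n\ge2$ and any short rule $c$.
- **(b)** $L^{\rm FD}_T+L^{\rm EF}_T+N_T$, where $n=3$ and $N_T$ counts the rounds whose allocation is not affordable.
- **(c)** $L^{\rm pair}_T$, where $n=3$ and all utilities are linear.

**Corollary 4.4 (Dichotomy).** Fix $n\ge2$, equal endowments and a rule $c$. Consider $\mathbb E[L^{\rm FD}_T+L^{\rm EF}_T+L^c_T]$ on models satisfying Assumptions 1 and 2. If $c$ is long, it can always be made $\widetilde O(\sqrt T)$. If $c$ is short, it can always be made $\widetilde O(T^{2/3})$, and this exponent is optimal. The latter conclusion also holds with $L_T^{\rm pair}$ in place of $L^c_T$.

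**Remark 4.5.** After a fixed initialization, the algorithm of [6] plays only affordable allocations, so (b) applies to it.

Also, $\ell^{\rm pair}(x)\le\ell^{\rm CE}(x,p)$ for every $p$, because one member of a departing pair can afford her new bundle. By (c), no algorithm has $\widetilde O(\sqrt T)$ CE loss uniformly over the parameter set, contrary to Theorems 4.1 and 4.2 of [6]. Their Lemma B.3 bounds the probability of optimism at a fixed bundle. Their Lemma B.5 uses it at the true demand under the current prices, which depend on the sample.

**Proof sketch.** Suppose that every agent has positive excess envy. Each then has her own allocation and her own plausible utility under which she wants a mixture of the trades. The mixture weights form a stochastic matrix. Its stationary distribution lets us grant part of these wishes within one feasible allocation. By concavity, this allocation either improves on the targets or is more informative than $s(q)$ permits. So some agent is content, and a fixed-point argument makes all agents content together. Each round's loss is then $O(\kappa W(x_t))$, and the widths sum to $\widetilde O(nm\sqrt T)$.

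A negative weight destroys the stochastic matrix, and Theorem 4.3(a) shows that this obstruction is real. For any short rule we build an economy in which no agent can be subsidized. Exactly one allocation has zero loss, and it reveals nothing about one agent's marginal rate of substitution. Resolving an uncertainty $\varepsilon$ in that rate costs order $\varepsilon^{-2}$, while ignoring it costs order $\varepsilon T$.

## 5 Conclusion

The $\widetilde O(nm\sqrt T)$ rate for fair division is optimal, and it extends to the long rules and to no others. Attaining it together with envy-freeness requires allocations that violate the agents' budgets.

Three questions remain open. Algorithm 1 requires a fixed point and nonconvex maximization, and we make no claim that it runs in polynomial time. We do not know whether the dependence on $\kappa$ is necessary. Finally, our envy losses take the maximum over agents. Summing over agents costs at most another factor of $n$, and we do not know whether this factor is needed.

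## Appendix A: Technical Lemmas

We use two standard facts.

- **KKM lemma [8].** Let $K_1,\dots,K_n\subset\Sigma_n$ be closed. If every $q\in\Sigma_n$ lies in some $K_i$ with $q_i>0$, then $\bigcap_iK_i\ne\emptyset$.
- **Divergence decomposition and Pinsker's inequality [10].** Under independent $\mathcal N(0,1)$ noise, the laws of the interaction for profiles $u,u'$ satisfy
$$2\,\mathrm{TV}^2\le\mathrm{KL}(\mathbb P_u\|\mathbb P_{u'})=\tfrac12\mathbb E_u\sum_{t,i}\big(u_i(x_{t,i})-u'_i(x_{t,i})\big)^2.$$

The first lemma is the usual least-squares analysis [1, 14].

**Lemma A.1.** Form the confidence sets of Algorithm 1 along any adaptively chosen allocations. With probability at least $1-\delta$, we have $u_i\in\mathcal C_i$ for all agents and rounds. If $w_{t,i}$ denotes $(h_i-g_i)(x_{t,i})$ in round $t$, then always $\sum_{t\le T}w_{t,i}^2\le400\Lambda^2\sigma^2\iota^2$.

*Proof.* Fix $i$. Cubes of side $1/(mL_\mu T)$ in parameter space give a $1/T$-net of $\mathcal U_i$ in the supremum norm, of size $M\le(1+mL_\mu\theta_{\max}T)^m$. For $f$ in the net, put $d_t=(f-u_i)(x_{t,i})$. Apply Ville's inequality to the sub-Gaussian supermartingale with parameter $1/(4\sigma^2)$. Except with probability $e^{-\iota}$, all partial sums satisfy
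$$\sum\eta_{t,i}d_t\le\tfrac18\sum d_t^2+4\sigma^2\iota.$$
Also, each $|\eta_{t,i}|$ is at most $\sigma\sqrt{2\iota}$ except with probability $2e^{-\iota}$. The total failure probability is at most $n(M+2T)e^{-\iota}\le\delta$.

Let $\hat d_t$ be the errors of the current least-squares fit on past bundles. Optimality gives $\sum\hat d_t^2\le2\sum\eta_{t,i}\hat d_t$. Passing to a nearest net point,
$$\sum\hat d_t^2\le\tfrac12\sum\hat d_t^2+\tfrac12+8\sigma^2\iota+2\sigma\sqrt{2\iota}.$$
Since $\sigma,\iota\ge1$, we get $\sum\hat d_t^2\le23\sigma^2\iota$, which is the first claim.

For the second, put $\psi(z)=\phi_i(z)\min_{\theta\in\Theta_i}\dot\mu(\theta^\top\phi_i(z))$. If $f,f'\in\mathcal U_i$ have parameter difference $v$, the mean value theorem gives
$$|v^\top\psi(z)|\le|f(z)-f'(z)|\le\Lambda|v^\top\psi(z)|.$$
Let $\psi_t=\psi(x_{t,i})$ and $Q_t=I/(m\theta_{\max}^2)+\sum_{t'<t}\psi_{t'}\psi_{t'}^\top$. For $f,f'$ in the confidence set of round $t$, we have $v^\top Q_tv\le1+92\sigma^2\iota$. Since also $w_{t,i}\le1$,
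$$w_{t,i}^2\le93\Lambda^2\sigma^2\iota\,\min(1,\psi_t^\top Q_t^{-1}\psi_t).$$
Using $\min(1,y)\le2\log(1+y)$, the minima sum to at most
$$2\log\frac{\det Q_{T+1}}{\det Q_1}\le2m\log(1+m\theta_{\max}^2L_\mu^2T)\le4\iota.\qquad\square$$

**Lemma A.2 (Transfers).** Let $v_1,\dots,v_n$ be nonnegative concave functions that vanish at $0$ and satisfy (1). Let $a\in\mathbb R^n_+$, and suppose no feasible $y$ has $v_i(y_i)>a_i$ for all $i$. Then every feasible $x$ satisfies
$$\sum_i(v_i(x_i)-a_i)^+\le\kappa\sum_i(a_i-v_i(x_i))^+.$$

*Proof.* Suppose the left side, $G$, is larger. Choose $\omega\in\Sigma_n$ with $\omega_iG>\kappa(a_i-v_i(x_i))^+$ for all $i$. Choose $r_i\in[0,1]$ with $r_iv_i(x_i)=(v_i(x_i)-a_i)^+$. The allocation $y_i=(1-r_i)x_i+\omega_i\sum_kr_kx_k$ is feasible. By (1) and concavity,
$$v_i(y_i)\ge(1-r_i)v_i(x_i)+\frac1\kappa\sum_kv_k(\omega_ir_kx_k)\ge\min(a_i,v_i(x_i))+\frac{\omega_iG}{\kappa}>a_i.$$
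This is a contradiction. $\square$

**Lemma A.3 (Money).** Suppose $u_i(z)=\lambda z_1+v_i(z)$, where $\lambda>0$ is common to all agents and $v_i$ does not depend on $z_1$. Let $x^\star$ maximize total utility, with value $U^\star$. If $v_i(x_i^\star)\le u_i(e_i)$ for all $i$, then every feasible $x$ satisfies $U^\star-\sum_iu_i(x_i)\le2\ell^{\rm FD}(x)$.

*Proof.* Take $x'\in\mathcal{PE}$ and put $a_i=\max(u_i(x'_i),u_i(e_i))$. The amounts $(a_i-v_i(x_i^\star))/\lambda$ are nonnegative. If $\sum_ia_i<U^\star$, they sum to less than one. Redistributing resource 1 in $x^\star$ would then give every agent more than $a_i$, contradicting $x'\in\mathcal{PE}$. Hence
$$U^\star\le\sum_ia_i\le\sum_iu_i(x_i)+\sum_i(u_i(x_i')-u_i(x_i))^++\ell^{\rm SI}(x).$$
Take the infimum over $x'$. $\square$

**Lemma A.4 (Two economies).** For $0\le\varepsilon\le1/4$, let $u^\varepsilon$ be profiles that differ only for agent 1, with losses $\ell_\varepsilon\ge0$. Fix $x^\star\in\mathcal X$ and put $d(x)=\|x-x^\star\|_\infty$. Suppose some $C\ge1$ satisfies, for all $x\in\mathcal X$ and all $\varepsilon$:

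- (i) $d(x)\le C\ell_0(x)$;
- (ii) $|u_1^\varepsilon(x_1)-u_1^0(x_1)|\le C\varepsilon\,d(x)$;
- (iii) $\ell_\varepsilon(x)\ge\varepsilon/C-C\,d(x)$.

Then, for $T\ge64$ and $\varepsilon=T^{-1/3}$, every algorithm has expected total loss at least $T^{2/3}/(8C^3)$ under $u^0$ or under $u^\varepsilon$.

*Proof.* Suppose the loss under $u^0$ is smaller, and put $Z=\sum_td(x_t)$. By (i), $\mathbb E_0Z\le T^{2/3}/(8C^2)$. By (ii) and $d\le1$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)\le\tfrac12C^2\varepsilon^2\,\mathbb E_0Z\le\tfrac1{16},$$
so $\mathrm{TV}\le1/4$. By Markov's inequality, the event $Z\le T^{2/3}/(2C^2)$ has $\mathbb P_0$-probability at least $3/4$. It therefore has $\mathbb P_\varepsilon$-probability at least $1/2$. On this event, (iii) gives total loss at least $T^{2/3}/(2C)$. $\square$

## Appendix B: Bounding $L^{\rm FD}$ and $L^{\rm HE}$

Fix a round. The sets $\mathcal C_i$ are nonempty and compact in the supremum norm, so $g_i$ and $h_i$ are continuous and their values are attained. The $g_i$ are concave and nondecreasing, satisfy (1), and have $g_i(0)=0<g_i(\mathbf 1)$.

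Consider the set of $v\in\mathbb R^n$ for which some $x\in\mathcal X$ has $|v_i|\le g_i(x_i)$ for all $i$. It is compact, convex and symmetric. It has nonempty interior because $g_i(\mathbf 1/n)>0$. It is therefore the unit ball of a norm, and $a(q)$ is $q$ divided by its norm. Hence $a$, $s$ and each $E_i$ are continuous in $q$.

Now fix $q$, and abbreviate $a=a(q)$, $s=s(q)$ and $\Delta=\Delta_q$. Some complete allocation $x^0$ has $\Delta(x^0)=0$, so $s\ge0$. By maximality of $a$, Lemma A.2 applies to the $g_i$ and $a$.

The first lemma says that no plausible utilities allow a large improvement on the targets.

**Lemma B.1.** Let $f_k\in\mathcal C_k$ for each $k$, let $y\in\mathcal X_1$, and put $\xi=\sum_k(a_k-f_k(y_k))^+$. Then
$$\sum_k\big(f_k(y_k)-a_k\big)\le\kappa s+(2\kappa-1)\xi.$$

*Proof.* We have $\Delta(y)\le\xi+W(y)$, and $2W(y)\le s+\Delta(y)$ by definition of $s$. Together these give $W(y)\le s+\xi$ and $\Delta(y)\le s+2\xi$. Lemma A.2 gives $\sum_k(g_k(y_k)-a_k)\le(\kappa-1)\Delta(y)$. Thus
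$$\sum_k(f_k(y_k)-a_k)\le W(y)+(\kappa-1)\Delta(y)\le\kappa s+(2\kappa-1)\xi.\qquad\square$$

The next lemma is the main step.

**Lemma B.2.** Some agent $i$ with $q_i>0$ has $E_i(q)\le0$.

*Proof.* Let $S=\{i:q_i>0\}$, and suppose the claim fails. For each $i\in S$ there are $x^i\in\mathcal X_1$, $c^i\in\Sigma_n$ and $f_i\in\mathcal C_i$ such that $z^i=z_i(x^i,c^i)$ is admissible and
$$f_i(z^i)-a_i>2\kappa\big(\|c^i\|_\infty+q_i\big)\big(s+\Delta(x^i)\big).\tag{3}$$
For $i\notin S$, take $x^i=x^0$, $c^i=\mathbf 1/n$ and any $f_i\in\mathcal C_i$. Then $z^i=e_i$ and $f_i(z^i)\ge0=a_i$.

*Step 1: combining the allocations.* The matrix with rows $c^i$ is stochastic. So there is a nonzero $\pi\ge0$ with $\sum_i\pi_ic^i_k=\pi_k$ for all $k$. Scale $\pi$ so that the numbers $\alpha_i=\pi_i\|c^i\|_\infty$ sum to one. Define
$$\lambda_{ik}=\alpha_i-\pi_ic^i_k\in[0,\alpha_i],\qquad y_k=\pi_kz^k+\sum_i\lambda_{ik}x^i_k.$$
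Since $\sum_i\lambda_{ik}=1-\pi_k$, each $y_k$ is a convex combination of bundles. Stationarity cancels the endowments:
$$\sum_i\pi_iz^i=\sum_i\pi_ie_i+\sum_{i,k}\pi_ic^i_k(x^i_k-e_k)=\sum_{i,k}\pi_ic^i_kx^i_k.$$
Therefore $\sum_ky_k=\sum_i\alpha_i\sum_kx^i_k=\mathbf 1$, and $y\in\mathcal X_1$.

*Step 2: the total gain is small.* Put
$$G=\sum_k\pi_k\big(f_k(z^k)-a_k\big),\qquad\bar\Delta=\sum_i\alpha_i\Delta(x^i).$$
Concavity and $f_k\ge g_k$ give
$$f_k(y_k)-a_k\ge\pi_k\big(f_k(z^k)-a_k\big)-\sum_i\alpha_i\big(a_k-g_k(x^i_k)\big)^+.$$
The first term on the right is nonnegative. Summing over $k$, we obtain $\xi\le\bar\Delta$ and $\sum_k(f_k(y_k)-a_k)\ge G-\bar\Delta$. Lemma B.1 now yields
$$G\le\kappa s+2\kappa\bar\Delta\le2\kappa(s+\bar\Delta).\tag{4}$$

*Step 3: the total gain is large.* Let $\alpha_0=\sum_{i\notin S}\alpha_i=\sum_{i\notin S}\pi_i/n$. Stationarity gives $\pi_k\ge\alpha_0$ for every $k$. Some $k\in S$ has $\pi_k>0$: this is immediate if $\alpha_0>0$, and otherwise $\pi$ is supported on $S$. Multiply (3) by $\pi_i$ and sum over $S$. Since $\sum_{i\in S}q_i=1$,
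$$G>2\kappa\Big[\sum_{i\in S}\alpha_i\big(s+\Delta(x^i)\big)+\alpha_0s\Big]=2\kappa(s+\bar\Delta).$$
The equality uses $\Delta(x^0)=0$. This contradicts (4). $\square$

**Lemma B.3.** Step 2 of Algorithm 1 has a solution. If $u_i\in\mathcal C_i$ for all $i$, the allocation $x$ chosen in Step 3 satisfies $\ell^{\rm FD}(x),\ \ell^{\rm HE}(x)\le10\kappa W(x)$.

*Proof.* The sets $\{q:E_i(q)\le0\}$ are closed. By Lemma B.2 and the KKM lemma, they have a common point.

Fix such a $q$ and write $W=W(x)$. The choice of $x$ gives $s+\Delta(x)=2W$, so $\Delta(x)\le2W$. For $c\in\Sigma_n$ with $z_i(x,c)$ admissible, $E_i(q)\le0$ implies
$$u_i(z_i(x,c))-u_i(x_i)\le4\kappa\big(\|c\|_\infty+q_i\big)W+\big(a_i-g_i(x_i)\big)^+.\tag{5}$$
Hence $\ell^{\rm HE}(x)\le(8\kappa+2)W$.

For $c=\mathbf 1/n$, the comparison bundle is $e_i$. Summing (5) over agents, with $\sum_i(1/n+q_i)=2$, gives $\ell^{\rm SI}(x)\le(8\kappa+2)W$.

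Finally, let $y$ maximize total utility among complete allocations with $u_k(y_k)\ge u_k(x_k)$ for all $k$. Then $y\in\mathcal{PE}$. Apply Lemma B.1 with $f_k=u_k$, noting that $\xi\le\Delta(x)$:
$$\ell^{\rm PE}(x)\le\sum_k(u_k(y_k)-a_k)+\Delta(x)\le\kappa s+2\kappa\Delta(x)\le4\kappa W.\qquad\square$$

### B.1 Proof of Theorem 4.1

Lemma A.1 and Cauchy–Schwarz give $\sum_{t,i}w_{t,i}\le20\Lambda\sigma n\iota\sqrt T$. On the event of Lemma A.1, Lemma B.3 applies in every round. This proves the first claim.

Let $c$ be long. If $c_1\ge0$, then $c\in\Sigma_n$ and there is nothing to prove. Otherwise put $\tilde c=(0,c_2,\dots,c_n)/(1-c_1)\in\Sigma_n$. For corresponding instances,
$$z_i(x,\tilde c')=x_i+\frac{z_i(x,c')-x_i}{1-c_1}.$$
This bundle is admissible whenever $z_i(x,c')$ is. Concavity then gives $\ell^c\le(1-c_1)\ell^{\rm HE}$. $\square$

## Appendix C: Proofs of the Lower Bounds

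### C.1 Proof of Theorem 4.2

Let $\omega=1/(6m)$ and $\varphi(y)=\frac12(y+\min(y,2/n))$. The model is
$$u_i(z)=\tfrac12z_1+\sum_{j\ge2}\theta_{ij}\varphi(z_j),\qquad\theta_{ij}\in[\omega,3\omega/2].$$
Marginal utilities of the same resource differ by a factor of at most 3.

Put $\varepsilon=n/(8\sqrt T)\le\omega/2$ and split the agents into pairs. A *block* $B$ consists of a pair $(i,i')$ and a resource $j\ge2$. Give each block an independent uniform sign $v_B$. If $v_B=1$, then $i$ is *high*, with $\theta_{ij}=\omega+\varepsilon$, and $i'$ is *low*, with $\theta_{i'j}=\omega$. If $v_B=-1$, the roles are reversed.

Fix $j$ and write $x_{ij}=r_i+o_i$, where $r_i=\min(x_{ij},2/n)$. The total utility from resource $j$ is
$$\sum_i\theta_{ij}(r_i+o_i/2)\le\omega+\varepsilon\sum_{\rm high}r_i-\frac\omega4\sum_io_i.$$
Its maximum is $\omega+\varepsilon$, attained by giving $2/n$ to each high agent. In that allocation, each agent's utility from resources $j\ge2$ is at most $3m\omega/n=1/(2n)\le u_i(e_i)$. So Lemma A.3 applies.

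The quantity $1-\sum_{\rm high}r_i$ equals $\sum_{\rm high}(2/n-r_i)$ and is at least $\sum_{\rm low}r_i$. Averaging these two expressions gives
$$2L^{\rm FD}_T\ge\sum_BR_B,\qquad R_B=\frac\varepsilon n\sum_t(1-v_B\zeta_{B,t})+\frac\omega4O_B.$$
Here $\zeta_{B,t}=\frac n2(r_i-r_{i'})\in[-1,1]$ is evaluated in round $t$, and $O_B$ is the sum of $o_i+o_{i'}$ over all rounds.

Fix the other signs, and let $\mathbb P_\pm$ correspond to $v_B=\pm1$. There are two cases.

- If $\mathbb E_+O_B>\varepsilon^{-2}$, then $\mathbb E_+R_B\ge8T/(3mn^2)\ge\sqrt T/8$.
- Otherwise, the bound $\varphi(x_{ij})^2\le8/n^2+o_i/2$ gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{\varepsilon^2}{2}\Big(\frac{16T}{n^2}+\frac{\mathbb E_+O_B}{2}\Big)\le\frac38.$$
So $\mathrm{TV}\le1/2$, and $\mathbb E_+R_B+\mathbb E_-R_B\ge\frac\varepsilon n\,2T(1-\mathrm{TV})\ge\sqrt T/8$.

In both cases $R_B$ has average at least $\sqrt T/16$. There are $n(m-1)/2$ blocks, which proves the theorem. $\square$

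### C.2 Proof of Theorem 4.3(a) and (b)

We verify the conditions of Lemma A.4. Both parts use the same family of economies.

**The economy.** Let $0<\tau\le1/(2n)$. Choose numbers $b_k\in[-\tau,\tau]$ that sum to zero, with $b_k>b_1$ for at least one $k$. Put $x_k^\star=(1/n-b_k,\ 1/n+b_k)$ and
$$u_1^\varepsilon(z)=z_1+z_2+\varepsilon(x^\star_{11}z_2-x^\star_{12}z_1),\qquad u_k(z)=z_1+z_2-\tfrac12|z_2-x^\star_{k2}|\quad(k\ge2).$$
These functions are separable and concave, with all slopes in $[1/2,3/2]$. Subtracting their values at $0$ and dividing by 3 gives a model with agent-specific features and $\kappa=3$. This normalization affects only the constant in Lemma A.4, so we omit it.

Condition (ii) holds because $u_1^\varepsilon-u_1^0$ is $\varepsilon$ times a linear function that vanishes at $x_1^\star$. For (iii), take $k$ with $b_k>b_1$. Then
$$u_1^\varepsilon(x_k^\star)-u_1^\varepsilon(x_1^\star)=\frac{2\varepsilon}{n}(b_k-b_1).$$
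So under $u^\varepsilon$ we have $\ell^{\rm EF}(x)\ge\frac{2\varepsilon}n(b_k-b_1)-6d(x)$.

It remains to prove (i). Work under $u^0$ and write $\ell=\ell_0(x)$, which in both parts is at least $\ell^{\rm FD}(x)+\ell^{\rm EF}(x)$. Below, $O(\ell)$ hides constants depending only on $n$ and the rule. Define the excess income $I_k=x_{k1}+x_{k2}-2/n$.

Total utility is maximized at $x^\star$. The gap at $x$ is the unallocated quantity plus $\frac12\sum_{k\ge2}|x_{k2}-x^\star_{k2}|$. Lemma A.3 applies because $1/n+\tau\le2/n-\tau/2$, so this gap is at most $2\ell$. Hence
$$|x_{k2}-x^\star_{k2}|\le4\ell\ \text{ for all }k,\qquad-2\ell\le\sum_kI_k\le0,\tag{6}$$
where the case $k=1$ follows by summing over the other agents. The SI loss and agent 1's envy give, respectively,
$$I_k\ge-\tau/2-\ell,\qquad I_k\le I_1+\ell.\tag{7}$$
By (6), condition (i) follows once we show that $I_k=O(\ell)$ for every $k$.

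**Part (a).** Here $\ell_\varepsilon=\ell^{\rm FD}+\ell^{\rm EF}+\ell^c$. Let $\gamma=c-(1,0,\dots,0)$. Its entries sum to zero, and some entry other than the first is negative.

Assign the agents to the positions of $\gamma$ so that agent 1 gets a nonnegative entry. Give her the first position whenever that entry is nonnegative. Let $o$ be the agent in the first position. From now on index $\gamma$ by agents, and put $N=\{k:\gamma_k<0\}$. Pick $r\in N\setminus\{o\}$, and choose $b$ as follows.

- If $o=1$, start with $b_r=1$ and all other entries zero.
- If $o\ne1$, then $o\in N$. Start with $b_r=1/|\gamma_r|$, $b_o=-1/|\gamma_o|$ and all other entries zero.

Subtract the mean from $b$, and scale it by a positive factor so that $\|b\|_\infty=\tau:=1/(4n^2\|c\|_1)$. Then $b_r>b_1$, and $b_k=b_1$ for all $k\notin N$. If $o\ne1$, we also have $\sum_k\gamma_kb_k=0$.

We may assume $\ell\le\tau$, since otherwise $d(x)\le1\le\ell/\tau$. Then (6) and (7) give $|I_k|\le3n\tau/2$ and $\|x_k-e_k\|_\infty\le4n\tau$. Agent $o$'s comparison bundle is
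$$z=x_o+v,\qquad v=\sum_k\gamma_kx_k.$$
It lies within $4n\tau\|c\|_1=1/n$ of $(1/n,1/n)$ in each coordinate, so it is admissible.

We have $v_1+v_2=\sum_k\gamma_kI_k$. If $o=1$, this is exactly her gain from $z$. If $o\ne1$, her gain is at least $v_1+v_2-\frac12|v_2|$, and $v_2=O(\ell)$ by (6) and $\sum_k\gamma_kb_k=0$. Her gain is at most $\ell$, so in both cases
$$\sum_k\gamma_kI_k\le O(\ell).\tag{8}$$

Put $J_k=I_1-I_k$, so that $J_k\ge-\ell$ by (7). An agent $k\notin N$ has $b_k=b_1$. By (6), $u_k(x_1)-u_k(x_k)=J_k+O(\ell)$, and this envy is at most $\ell$. Thus $J_k=O(\ell)$ for $k\notin N$. Since $\sum_k\gamma_k=0$, inequality (8) becomes
$$\sum_{k\in N}|\gamma_k|J_k\le\sum_{k\notin N}\gamma_kJ_k+O(\ell)=O(\ell).$$
Each $J_k$ is at least $-\ell$, so $J_k=O(\ell)$ for $k\in N$ as well. Together with $\sum_kI_k=O(\ell)$, this gives $I_k=O(\ell)$ for all $k$. $\square$

**Part (b).** Take $n=3$, $\tau=1/6$ and $b=(0,\tau,-\tau)$. Let $\ell_\varepsilon$ be $\ell^{\rm FD}+\ell^{\rm EF}$ plus the indicator that $x$ is not affordable. Condition (i) is trivial for such $x$. Otherwise, by (6), some $p\in\Sigma_2$ satisfies
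$$p_1(I_k-b_k)+p_2b_k\le4\ell\qquad\text{for all }k.$$
For $k=2$, this and (7) give $\tau(p_2-\frac32p_1)\le5\ell$. If $p_1\le1/5$, then $\ell\ge\tau/10$ and (i) is again trivial. If $p_1>1/5$, the inequality for $k=1$ gives $I_1\le20\ell$. By (7), every $I_k$ is then at most $21\ell$. Their sum is at least $-2\ell$, so $I_k=O(\ell)$. $\square$

### C.3 Proof of Theorem 4.3(c)

Up to division by 3, the utilities are
$$u_1^\varepsilon(z)=(1-\varepsilon)z_1+(1+\varepsilon)z_2,\qquad u_2(z)=z_1+\tfrac34z_2,\qquad u_3(z)=\tfrac34z_1+z_2.$$
Let $x^\star=\big((\frac13,\frac13),(\frac23,0),(0,\frac23)\big)$ and $\ell_\varepsilon=\ell^{\rm pair}$. Condition (ii) of Lemma A.4 is immediate.

For (iii), agents 1 and 2 can leave with the bundles $(0,\frac23-\frac\varepsilon3)$ and $(\frac23,\frac\varepsilon3)$. Each gains at least $\varepsilon/4$ over $x^\star$. Hence $\ell_\varepsilon(x)\ge\varepsilon/4-2d(x)$.

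For (i), work under $u^0$. Put $\ell=\ell_0(x)$ and $r_k=u_k(x_k)-\frac23+\ell$. Then
$$r_1+r_2+r_3=3\ell-H,\qquad H=(\text{unallocated quantity})+\tfrac14(x_{22}+x_{31})\ge0.\tag{9}$$
Any pair owns $(\frac23,\frac23)$ and can give one resource to each member so that both have utility $\frac23$. Either member can then hand over an amount $\lambda\le\frac23$. She loses $\lambda$, and her partner gains at least $\frac34\lambda$.

Suppose $r_k<0$, and let $k$ hand over $\lambda<|r_k|\le\frac23$. She still gains more than $\ell$ relative to $x$, so her partner $i$ gains at most $\ell$. Letting $\lambda\uparrow|r_k|$ gives $r_i\ge\frac34|r_k|$ for both possible partners. By (9), $\frac12|r_k|\le3\ell$.

Thus every $r_k$ is at least $-6\ell$. By (9), $H$ and all the $r_k$ are $O(\ell)$. It follows that $x_2=x_2^\star+O(\ell)$ and $x_3=x_3^\star+O(\ell)$. Only $O(\ell)$ is unallocated, so $x_1=x_1^\star+O(\ell)$ as well. $\square$

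## Appendix D: Proof of Corollary 4.4

Given Theorems 4.1 and 4.3, only the $\widetilde O(T^{2/3})$ upper bound remains. It follows by exploring and then committing. Set $\delta=1/T$ and work on the event of Lemma A.1.

For each agent $i$ in turn, spend $\lceil T^{2/3}\rceil$ rounds giving her a bundle that maximizes $h_i-g_i$. By Lemma A.1, in one of these rounds the maximum is at most $\varepsilon=20\Lambda\sigma\iota\,T^{-1/3}$. Choose $\tilde u_i$ from that round's confidence set, so that $\|\tilde u_i-u_i\|_\infty\le\varepsilon$.

In all remaining rounds, play a CE allocation $x$ of $\tilde u$. One exists because the endowments are positive and the utilities are continuous, concave and strictly increasing [2]. Under $\tilde u$, it satisfies SI and every rule, and has zero pair loss. Under $u$, therefore, the losses $\ell^{\rm EF}$, $\ell^c$ and $\ell^{\rm pair}$ are at most $2\varepsilon$, and $\ell^{\rm SI}\le2n\varepsilon$.

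Let $y$ be a PE allocation for $u$ that every agent weakly prefers to $x$. Then $\tilde u_i(y_i)\ge\tilde u_i(x_i)-2\varepsilon$. Apply Lemma A.2 at $y$, with $v_i=\tilde u_i$ and $a_i=\tilde u_i(x_i)$. This gives $\ell^{\rm PE}(x)\le2n(\kappa+1)\varepsilon$.

Both phases thus contribute $\widetilde O(T^{2/3})$ loss. $\square$
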